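\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{a4wide}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\mathbb{R}_+}

\title[Two-sided Poisson control with general payoffs and rates]{Two-sided Poisson control of linear diffusions with general payoffs and state-dependent signal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider discounted two-sided control of a diffusion on $(0,\infty)$ with unattainable boundaries, when prices are proportional and the controller can act only at signal times. The signal rate may be any positive continuous function of the state with a finite limit at the origin. For a continuous non-negative payoff, and under growth conditions only, we show that the inaction region has at most $1+\nu_u+\nu_d$ components, where $\nu_u$ and $\nu_d$ count the valleys of the two net convenience yields. The bound is sharp. For strictly unimodal yields we give a necessary and sufficient condition for the threshold equations to have a solution, which is then unique and optimal. The ordering condition under which Saarinen treated constant rates turns out to be neither necessary nor sufficient. For continuously differentiable, strictly unimodal yields with non-degenerate singular control thresholds, we also find the leading corrections to the thresholds and the value at high signal rates.

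\smallskip
\noindent \textup{2020} \textit{Mathematics Subject Classification}: \textup{93E20, 60J60}
\end{abstract}

\maketitle

\section{Introduction}

In a two-sided singular control problem a diffusing stock generates a running payoff, and the controller may at any time buy more of it at one price or sell it at a lower one. Partially reversible investment and harvesting with replanting are the usual interpretations. Each price determines a net convenience yield of holding the stock. When both yields are single-peaked, the solution typically reflects the state at two thresholds, see \cite{Matomaki2012}.

Poisson control, introduced in \cite{Wang2001} for Brownian motion with quadratic cost, models illiquidity by permitting interventions only when a signal arrives. For linear diffusions the one-sided problem is treated in \cite{Lempa2014} with discounting and in \cite{LempaSaarinen2021} with an ergodic criterion. For L\'evy processes with convex costs, see \cite{NobaYamazaki, YamazakiZhang}. The signal rate is constant in all of these works. State-dependent rates appear in optimal stopping, where the shape of the value function depends on the shape of the rate \cite{Hobson2021}.

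The work closest to ours is that of Saarinen \cite{Saarinen}, who studies the discounted two-sided problem with a constant rate. He derives a pair of equations for the thresholds and verifies that its solution gives an optimal policy. His assumptions include natural boundaries, a non-decreasing payoff, strictly unimodal yields and the bound $\mu'<r$ on the drift. For existence he also requires that two auxiliary roots satisfy $\tilde x<\hat x$, and he reports numerical evidence that this is hard to relax. In the standard example this condition excludes all small spreads between the two prices. More recently, Ferrari, Lempa, Rodosthenous and Saarinen \cite{FLRS} solved the ergodic two-sided problem. Their standing assumptions contain no such ordering, but they include a constant rate, a concave payoff, a uniformly mean-reverting drift and single-peaked yields. Necessary and sufficient conditions for the optimality of a barrier are given in \cite{Saarinen2026} for one-sided singular control without a running payoff.

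We solve the discounted two-sided problem under Assumptions \ref{A:rate} and \ref{A:main} below. They ask for a continuous non-negative payoff and for growth conditions, and they place no shape restriction on the payoff, the drift or the state-dependent rate. There are two main results. Theorem \ref{T:shape} bounds the number of components of the inaction region by one plus the total number of valleys of the two yields, and this bound is attained. Thus unimodal yields give a single inaction interval, however the rate varies. Theorem \ref{T:exist} identifies this interval when the yields are strictly unimodal, and it states exactly when the threshold equations are solvable. In particular, they then have a unique solution for every rate as soon as the marginal value of the uncontrolled stock exceeds the buying price at one point. Along the way we characterize the optimality of a given two-threshold policy without any shape assumption (Proposition \ref{P:iff}).

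The method differs from that of \cite{Saarinen}. We first construct the value function by a contraction argument, a standard device for problems with signal constraints (cf.\ \cite{MenaldiRobin2017, LangeRalph}). We then compare the value function with the yields at its local extrema. At the maxima that matter the signal term of the Bellman equation vanishes, and at the minima it has a favourable sign. This is why the rate does not enter the bound.

Section 2 formulates the problem, and Section 3 contains the assumptions and the Bellman equation. The main results are proved in Section 4. Section 5 quantifies the convergence to singular control in the non-degenerate, strictly unimodal case. The examples of Section 6 show that Theorem \ref{T:shape} is sharp and that $\tilde x<\hat x$ is neither necessary nor sufficient for existence. All references to statements in \cite{Saarinen} are to its arXiv version.

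\section{Underlying dynamics and problem setting}

Let $\Rp=(0,\infty)$ and let $W$ be a Wiener process. Without interventions the state follows
\begin{equation}\label{E:sde}
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x\in\Rp,
\end{equation}
where $\mu$ and $\sigma>0$ are continuous on $\Rp$. We assume that \eqref{E:sde} has a pathwise unique strong solution which reaches neither $0$ nor $\infty$ in finite time. Each boundary may thus be natural or entrance. We write $\tau_y$ for the hitting time of $y$, and
\[
\A=\tfrac12\sigma^2\frac{d^2}{dx^2}+\mu\frac{d}{dx},\qquad
S'(x)=\exp\Big(-\int^x\frac{2\mu}{\sigma^2}\Big),\qquad m'=\frac{2}{\sigma^2S'}.
\]
Signals arrive at rate $\lambda(x)$ when the state is $x$.

\begin{assumption}\label{A:rate}
The function $\lambda$ is continuous on $[0,\infty)$ and positive on $\Rp$.
\end{assumption}

Fix a discount rate $r>0$, and let $q$ stand for either the constant $r$ or the function $r+\lambda$. Put
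\[
(R_qf)(x)=\E_x\int_0^\infty e^{-\int_0^tq(X_s)ds}f(X_t)\,dt,
\]
and write $f\in\mathcal L_1^q$ if $R_q|f|$ is finite. We use the following facts from \cite[Chapter II]{BorodinSalminen}, applied to $X$ and to $X$ killed at rate $\lambda$. The equation $(\A-q)f=0$ has positive solutions $\psi_q$ (increasing) and $\varphi_q$ (decreasing) with
\begin{equation}\label{E:hit}
\E_x\Big[e^{-\int_0^{\tau_y}q(X_s)ds}\Big]=
\begin{cases}\psi_q(x)/\psi_q(y),&x\le y,\\ \varphi_q(x)/\varphi_q(y),&x\ge y.\end{cases}
\end{equation}
In particular $\varphi_r(0+)=\infty$. The Wronskian $B_q=(\psi_q'\varphi_q-\varphi_q'\psi_q)/S'$ is a positive constant, and for $f\in\mathcal L_1^q$
\begin{equation}\label{E:green}
B_q(R_qf)(x)=\varphi_q(x)\int_0^x\psi_qfm'\,dy+\psi_q(x)\int_x^\infty\varphi_qfm'\,dy.
\end{equation}
If $f$ is also continuous, then $R_qf\in C^2$ and $(q-\A)R_qf=f$.

For locally bounded $f\in\mathcal L^q_1$ and $w=R_qf+c_1\varphi_q+c_2\psi_q$, differentiation of \eqref{E:green} gives
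\begin{equation}\label{E:wr}
\begin{aligned}
\frac{\psi_q'w-\psi_qw'}{S'}(x)&=\int_0^x\psi_qfm'\,dy+B_qc_1,\\
\frac{\varphi_qw'-\varphi_q'w}{S'}(x)&=\int_x^\infty\varphi_qfm'\,dy+B_qc_2.
\end{aligned}
\end{equation}
The choice $w=1=R_rr$ yields
\begin{equation}\label{E:one}
\frac{\psi_r'(x)}{S'(x)}=r\int_0^x\psi_rm'\,dy,\qquad
-\frac{\varphi_r'(x)}{S'(x)}=r\int_x^\infty\varphi_rm'\,dy.
\end{equation}
Hence $\psi_r'>0$, and $\varphi_r'/\psi_r'$ is strictly increasing.

We turn to the control problem. Let $E_1,E_2,\dots$ be independent standard exponential variables, independent of $W$. The controlled process $X^\zeta$ follows \eqref{E:sde} between the signal times
\[
T_0=0,\qquad T_{k+1}=\inf\Big\{t>T_k:\int_{T_k}^t\lambda(X^\zeta_s)\,ds\ge E_{k+1}\Big\}.
\]
At each finite $T_k$, $k\ge1$, a policy $\zeta$ selects a new state $X^\zeta_{T_k}\in\Rp$ using the information available at $T_k$. The later increments of $W$ and the variables $E_{k+1},E_{k+2},\dots$ are independent of this information. Buying costs $\gamma_u$ per unit and selling earns $\gamma_d<\gamma_u$ per unit, so a move from $x$ to $y$ costs
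\[
c(x,y)=\gamma_u(y-x)^+-\gamma_d(x-y)^+=\max\{\gamma_u(y-x),\gamma_d(y-x)\}.
\]
A policy is admissible if $T_k\to\infty$ almost surely and the expected discounted sum of its upward jumps is finite. We maximize
\[
J(x,\zeta)=\E_x\Big[\int_0^\infty e^{-rt}\pi(X_t^\zeta)\,dt-\sum_{k\ge1}e^{-rT_k}c(X^\zeta_{T_k-},X^\zeta_{T_k})\Big]
\]
over admissible policies and denote the supremum by $V(x)$. Terms with $T_k=\infty$ are read as zero. For constant $\lambda$ this is the problem of \cite{Saarinen}. Conditioning on the path of $X$ gives
\begin{equation}\label{E:first}
\E_x\Big[\int_0^{T_1}e^{-rt}f(X_t)\,dt+e^{-rT_1}g(X_{T_1})\Big]=R_{r+\lambda}(f+\lambda g)(x).
\end{equation}

For a Borel map $Y:\Rp\to\Rp$, let $\zeta^Y$ be the policy that moves the state from $x$ to $Y(x)$ at every signal. If $0\le a<b<\infty$ and $Y(x)$ is the point of $[a,b]$ closest to $x$, we call $\zeta^Y$ the \emph{$(a,b)$-policy}. For $a=0$ it never buys.

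\section{Auxiliary results}

For $n\in\{u,d\}$ the net convenience yield is
\[
\theta_n(x)=\pi(x)+\gamma_n(\mu(x)-rx).
\]

\begin{assumption}\label{A:main}
Assume that:
\begin{enumerate}[(i)]
\item $0<\gamma_d<\gamma_u$,
\item $\pi$ is continuous and non-negative,
\item $\theta_d$ is bounded from above, and $\theta_d<0$ on $(x_0,\infty)$ for some $x_0>0$,
\item $x/\psi_r(x)\to0$ as $x\to\infty$.
\end{enumerate}
\end{assumption}

Assumptions \ref{A:rate} and \ref{A:main} are in force from now on. We fix $C_0>0$ with $rC_0\ge\sup\theta_d$ and put $h(x)=\gamma_dx+C_0$. Then
\begin{equation}\label{E:h}
(r-\A)h=\pi+(rC_0-\theta_d)
\end{equation}
is a sum of two non-negative functions.

\begin{remark}
The hypotheses of the existence result \cite[Proposition 2]{Saarinen} imply Assumption \ref{A:main}. Only (iv) needs an argument. Since $h$ is positive and $r$-superharmonic, \eqref{E:hit} shows that $h/\psi_r$ is non-increasing. If its limit at infinity were positive, the hypothesis $\mathrm{id}\in\mathcal L_1^r$ of \cite{Saarinen} would give $\psi_r\in\mathcal L_1^r$. This is impossible, because $e^{-rt}\psi_r(X_t)$ is a martingale when the boundaries are natural \cite{UrusovZervos}.
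\end{remark}

The first lemma provides all the integrability that we need.

\begin{lemma}\label{L:dynkin}
Let $w\in C^1(\Rp)$ be piecewise $C^2$, with $|w(x)|\le C(1+x)$. If $f=(q-\A)w$ is non-negative or belongs to $\mathcal L_1^q$, then $w=R_qf$. Moreover, $\pi,\theta_d,\theta_u\in\mathcal L_1^r$ and
\[
R_r\pi\le h,\qquad R_{r+\lambda}(\pi+\lambda h)\le h,\qquad (R_r\theta_n)(x)=(R_r\pi)(x)-\gamma_nx.
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula up to $\eta_j=\tau_{1/j}\wedge\tau_j$. The terminal term is bounded by a multiple of
\[
\E_x[e^{-r\eta_j}(1+X_{\eta_j})]\le2\E_x[e^{-r\eta_j}]+j\psi_r(x)/\psi_r(j),
\]
which tends to zero. Monotone or dominated convergence gives $w=R_qf$. Taking $w=h$ and using \eqref{E:h}, we obtain the two inequalities and $\pi,\theta_d\in\mathcal L_1^r$. The function $\theta_u$ is a linear combination of $\pi$ and $\theta_d$. The last identity is the case $w=\gamma_nx$.
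\end{proof}

\begin{lemma}\label{L:min}
Let $Z\in C^2(\Rp)$ be bounded from below on $(0,y]$.
\begin{enumerate}[(i)]
\item If $(q-\A)Z\ge0$ on $(0,y)$ and $Z(y)\ge0$, then $Z\ge0$ on $(0,y]$.
\item If $(q-\A)Z\ge\delta>0$ on $(0,y)$ and $Z(y)>0$, then $\inf_{(0,y]}Z>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), It\^o's formula on $(1/j,y)$ gives $Z(x)\ge-C\,\E_x[e^{-r\tau_{1/j}}]\to0$. For (ii), apply (i) to $Z-\min\{Z(y),\delta/\sup_{(0,y]}q\}$.
\end{proof}

Part (ii), applied to $Z=R_{r+\lambda}r=1-R_{r+\lambda}\lambda$, shows that for every $y>0$
\[
\rho(y):=\sup_{x\le y}\E_x[e^{-rT_1}]=\sup_{x\le y}(R_{r+\lambda}\lambda)(x)<1.
\]

Define the intervention operator
\[
(\M F)(x)=\sup_{y>0}\{F(y)-c(x,y)\}.
\]
We have $\M F\ge F$. If $\M F$ is finite, all its difference quotients lie in $[\gamma_d,\gamma_u]$. Conversely, $\M F=F$ if all difference quotients of $F$ lie in $[\gamma_d,\gamma_u]$. The Bellman equation of the problem is
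\begin{equation}\label{E:bell}
F=R_{r+\lambda}(\pi+\lambda\M F).
\end{equation}

\begin{lemma}\label{L:ver}
Let $F$ be a continuous solution of \eqref{E:bell} with $-C\le F(x)\le C+\gamma_dx$ for some $C>0$. Then $F\ge V$. Suppose further that $\varepsilon\ge0$ and that a Borel map $Y:\Rp\to(0,y]$ satisfies
\begin{equation}\label{E:sel}
F(Y(x))-c(x,Y(x))\ge(\M F)(x)-\varepsilon,\qquad x\in\Rp.
\end{equation}
Then $\zeta^Y$ is admissible and $J(\cdot,\zeta^Y)\ge F-\varepsilon/(1-\rho(y))$.
\end{lemma}

\begin{proof}
For an admissible $\zeta$, let $J_k$ be the expected discounted payoff collected on $[0,T_k]$, and put $I_k=J_k+\E_x[e^{-rT_k}F(X^\zeta_{T_k})]$. The random variables involved have integrable negative parts. Monotone convergence, applied separately to gains and costs, gives $J_k\to J(x,\zeta)$. By definition of $\M$,
\begin{equation}\label{E:step}
F(X^\zeta_{T_{k+1}})-c(X^\zeta_{T_{k+1}-},X^\zeta_{T_{k+1}})\le(\M F)(X^\zeta_{T_{k+1}-}).
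\end{equation}
Conditioning at $T_k$ and using \eqref{E:first} and \eqref{E:bell}, we get $I_{k+1}\le I_k$. Hence $F(x)=I_0\ge J_k-C\,\E_x[e^{-rT_k}]\to J(x,\zeta)$.

Under $\zeta^Y$ we have $\E_x[e^{-rT_k}]\le\rho(y)^{k-1}$, and upward jumps are at most $y$. Thus $\zeta^Y$ is admissible. Now \eqref{E:step} is an equality up to $\varepsilon$, so $I_{k+1}\ge I_k-\varepsilon\rho(y)^k$. Since $I_k\le J_k+(C+\gamma_dy)\rho(y)^{k-1}$ for $k\ge1$, the last claim follows.
\end{proof}

\begin{proposition}\label{P:bell}
The value function is $C^2$ and solves \eqref{E:bell}. Moreover $0\le V\le h$, and $V<\M V$ on $(x_0,\infty)$.
\end{proposition}

\begin{proof}
Define $\M_0$ like $\M$, with the supremum restricted to $y\le x_0$. If $F$ is continuous on $(0,x_0]$ and $0\le F\le h$ there, then $0\le\M_0F\le h$ on $\Rp$. By Lemma \ref{L:dynkin}, the map $F\mapsto R_{r+\lambda}(\pi+\lambda\M_0F)$ preserves this class of functions. It is a contraction with constant $\rho(x_0)$ in the supremum norm on $(0,x_0]$. Let $F$ be its fixed point, extended to $\Rp$ by the same formula. Then $F\in C^2$ and $0\le F\le h$.

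On $[x_0,\infty)$ we have $\M_0F=\gamma_dx+M$, where $M=\sup_{y\le x_0}(F(y)-\gamma_dy)\ge0$. By Lemma \ref{L:dynkin},
\[
Z:=\gamma_dx+M-F=R_{r+\lambda}\big(rM-\theta_d+\lambda(\gamma_dx+M-\M_0F)\big).
\]
The integrand is positive on $(x_0,\infty)$, and $Z(x_0)\ge0$. The strong Markov property at $\tau_{x_0}$ gives $Z>0$ on $(x_0,\infty)$. Hence $F\le\M_0F$ on $\Rp$, with strict inequality beyond $x_0$. The difference quotients of $\M_0F$ lie in $[\gamma_d,\gamma_u]$, so $\M F\le\M\M_0F=\M_0F\le\M F$. Thus $F$ solves \eqref{E:bell}.

Given $\varepsilon>0$, enumerate the rationals in $(0,x_0]$ and let $Y(x)$ be the first one that satisfies \eqref{E:sel}. Lemma \ref{L:ver} gives $F\ge V\ge F-\varepsilon/(1-\rho(x_0))$. Therefore $F=V$.
\end{proof}

We write
\[
U=\M V,\qquad V_n(x)=V(x)-\gamma_nx,\qquad U_n(x)=U(x)-\gamma_nx.
\]
The function $U_u$ is non-increasing and $U_d$ is non-decreasing. By Proposition \ref{P:bell} and Lemma \ref{L:dynkin}, for every constant $M$,
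\begin{align}
(r-\A)V_n&=\theta_n+\lambda(U-V),\label{E:hjb}\\
V_n-M&=R_{r+\lambda}\big(\theta_n-rM+\lambda(U_n-M)\big).\label{E:shift}
\end{align}

\section{The solution}

\subsection{The inaction region}

We extend $V$, $U$ and $\theta_n$ to the origin by their upper limits. Then $U$ is continuous on $[0,\infty)$, $V$ is upper semicontinuous, and $V\le U$. The \emph{inaction region}
\[
\CC=\{x\ge0:V(x)=U(x)\}
\]
is therefore closed, and $\CC\subset[0,x_0]$ by Proposition \ref{P:bell}. Since $V\le h$, the function $y\mapsto V(y)-c(x,y)$ tends to $-\infty$ and attains its supremum $U(x)$ on $[0,\infty)$. We call its maximizers the \emph{targets} of $x$.

Every target $y$ of $x$ lies in $\CC$, because $V(y)-c(x,y)=U(x)\ge U(y)-c(x,y)$. If $z\in\CC$ lies between $x$ and $y$, then $z$ is also a target, because
\[
V(z)-c(x,z)\ge V(y)-c(z,y)-c(x,z)=V(y)-c(x,y).
\]
Consequently, each $x\notin\CC$ has a target among its \emph{neighbours}, the nearest points of $\CC$ to its left and to its right. Put $a^*=\min\CC$ and $b^*=\max\CC$. Then $a^*$ is a target of every $x\le a^*$, so it maximizes $U_u$ and hence $V_u$. Likewise $b^*$ maximizes $U_d$ and $V_d$.

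The next lemma compares the value function with the yields.

\begin{lemma}\label{L:extrema}
Let $n\in\{u,d\}$.
\begin{enumerate}[(i)]
\item If $z>0$ is a local minimum point of $V_n$, then $\theta_n(z)\le rV_n(z)$.
\item If $y\in\CC$ is a local maximum point of $U_n$ on $[0,\infty)$, then $\theta_n(y)\ge rV_n(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{E:hjb}, as $\A V_n(z)\ge0$ and $U\ge V$. In part (ii), $V_n\le U_n\le V_n(y)$ near $y$. If $y>0$, then $\A V_n(y)\le0$ and $U(y)=V(y)$, so \eqref{E:hjb} applies again.

Suppose that $y=0$ and $\theta_n(0)<rV(0)$. On some interval $(0,\varepsilon]$ the function $Z=V(0)-V_n$ is non-negative and
\[
(r+\lambda-\A)Z=rV(0)-\theta_n+\lambda(V(0)-U_n)\ge\delta>0.
\]
Thus $Z$ does not vanish identically there, and after decreasing $\varepsilon$ we have $Z(\varepsilon)>0$. Lemma \ref{L:min}(ii) now contradicts $\liminf_{x\to0}Z(x)=0$.
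\end{proof}

The \emph{number of valleys} $\nu(\theta)$ of a function $\theta$ on $\Rp$ is the supremum of those $k\ge0$ for which there are points $0<y_0<z_1<y_1<\dots<z_k<y_k$ with
\begin{equation}\label{E:valley}
\theta(z_i)<\min\{\theta(y_{i-1}),\theta(y_i)\},\qquad i=1,\dots,k.
\end{equation}
We call $\theta$ \emph{unimodal} if $\nu(\theta)=0$, that is, if it is quasi-concave. We can now state the first main result.

\begin{theorem}\label{T:shape}
Let Assumptions \ref{A:rate} and \ref{A:main} hold.
\begin{enumerate}[(i)]
\item The set $\CC$ has at most $1+\nu(\theta_u)+\nu(\theta_d)$ connected components.
\item Consider the rule that at each signal does nothing if the state is in $\CC$, and otherwise moves to a neighbour that is a target. If $0$ is not an isolated point of $\CC$, this rule is optimal for every initial state. Otherwise $V$ is approached uniformly by replacing its moves to $0$ with moves to suitable small states.
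\item If $\theta_u$ and $\theta_d$ are unimodal, then $\CC=[a^*,b^*]$. If in addition $b^*>0$, then $a^*<b^*$ and the $(a^*,b^*)$-policy is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Call a component $(y^-,y^+)$ of $[a^*,b^*]\setminus\CC$ an \emph{up-gap} if $y^+$ is a target of one of its points, and a \emph{down-gap} if $y^-$ is. Every component is of at least one of these types. It therefore suffices to show that there are at most $\nu(\theta_u)$ up-gaps and at most $\nu(\theta_d)$ down-gaps.

Let $y^+$ be a target of $x\in(y^-,y^+)$. Then $U_u(x)=U_u(y^+)$. Since $U_u$ is non-increasing, $y^+$ is a local maximum point of $U_u$. Furthermore,
\[
V_u(x)<U_u(x)=V_u(y^+)\le V_u(y^-).
\]
Hence $V_u$ has a local minimum point $z\in(y^-,y^+)$ with $V_u(z)\le V_u(x)$. This also holds when $y^-=0$, because $V(0)$ is an upper limit. By Lemma \ref{L:extrema}(i), $\theta_u(z)<rV_u(y^+)$.

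Now take $k$ up-gaps, with right endpoints $y_1<\dots<y_k$ and points $z_1,\dots,z_k$ as above. Put $y_0=a^*$. Each $y_j$ lies in $\CC$ and is a local maximum point of $U_u$, and $V_u$ is non-increasing on $\CC$. Lemma \ref{L:extrema}(ii) gives
\[
\theta_u(z_i)<rV_u(y_i)\le rV_u(y_j)\le\theta_u(y_j),\qquad j\in\{i-1,i\}.
\]
This is \eqref{E:valley}, where we replace $y_0$ by a suitable nearby positive point if $y_0=0$. Thus $k\le\nu(\theta_u)$.

If instead $y^-$ is a target of $x\in(y^-,y^+)$, then $y^-$ is a local maximum point of $U_d$, and $V_d(x)<V_d(y^-)\le V_d(y^+)$. As before, some $z\in(y^-,y^+)$ satisfies $\theta_d(z)<rV_d(y^-)$. Given $k$ down-gaps, let $y_0<\dots<y_{k-1}$ be their left endpoints and put $y_k=b^*$. Then
\[
\theta_d(z_i)<rV_d(y_{i-1})\le rV_d(y_j)\le\theta_d(y_j),\qquad j\in\{i-1,i\},
\]
so $k\le\nu(\theta_d)$.

(ii) The neighbours of $x$ are monotone in $x$. If ties are resolved to the right, the rule is thus given by a Borel map $Y\le b^*$. If $0$ is not an isolated point of $\CC$, then $Y>0$ on $\Rp$, and Lemma \ref{L:ver} applies with $\varepsilon=0$. Otherwise replace the value $0$ by a point $y\in(0,x_0]$ with $V(y)-\gamma_uy\ge V(0)-\varepsilon$. Since $c(x,y)\le c(x,0)+\gamma_uy$, condition \eqref{E:sel} holds, and Lemma \ref{L:ver} applies again.

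(iii) By (i) and (ii), it only remains to exclude $a^*=b^*>0$. Such a point would maximize both $V_u$ and $V_d$, which gives $\gamma_u=V'(a^*)=\gamma_d$.
\end{proof}

\subsection{The associated free boundary problem}

The signal rate enters the boundary conditions only through the averages
\[
\bar\theta_u(x)=\frac{\int_0^x\theta_u\psi_{r+\lambda}m'\,dy}{\int_0^x\psi_{r+\lambda}m'\,dy},\qquad
\bar\theta_d(x)=\frac{\int_x^\infty\theta_d\varphi_{r+\lambda}m'\,dy}{\int_x^\infty\varphi_{r+\lambda}m'\,dy}.
\]
For $n\in\{u,d\}$ put
\begin{align*}
P_n(x)&=B_r^{-1}\int_0^x\big(\bar\theta_n(x)-\theta_n(y)\big)\psi_r(y)m'(y)\,dy,\\
Q_n(x)&=B_r^{-1}\int_x^\infty\big(\bar\theta_n(x)-\theta_n(y)\big)\varphi_r(y)m'(y)\,dy.
\end{align*}
The general solution of $(r-\A)G=\pi$ is $G=R_r\pi+c_1\varphi_r+c_2\psi_r$. By Lemma \ref{L:dynkin}, the function $G_n=G-\gamma_nx$ equals $R_r\theta_n+c_1\varphi_r+c_2\psi_r$. Hence \eqref{E:wr} and \eqref{E:one} give, for each $x>0$,
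\begin{equation}\label{E:cauchy}
G_n'(x)=0\ \text{ and }\ rG_n(x)=\bar\theta_n(x)
\quad\Longleftrightarrow\quad (c_1,c_2)=(P_n(x),Q_n(x)).
\end{equation}
Imposing these conditions at $a$ for $n=u$ and at $b$ for $n=d$ leads to the threshold equations
\begin{equation}\label{E:pair}
P_u(a)=P_d(b),\qquad Q_u(a)=Q_d(b).
\end{equation}

\begin{remark}\label{R:source}
For constant $\lambda$, the functionals $K^{r+\lambda}_{\theta_u}$ and $L^{r+\lambda}_{\theta_d}$ of \cite{Saarinen} equal $(\bar\theta_u-\theta_u)\psi'_{r+\lambda}/S'$ and $-(\bar\theta_d-\theta_d)\varphi'_{r+\lambda}/S'$. Consequently \cite[(16)]{Saarinen} is \eqref{E:pair} multiplied by $rB_r$. The points $\tilde x$ and $\hat x$ are the roots of $\bar\theta_u-\theta_u$ and $\bar\theta_d-\theta_d$, respectively.
\end{remark}

Given $0\le a<b<\infty$, let $G=R_r\pi+P_d(b)\varphi_r+Q_d(b)\psi_r$, and define on $\Rp$
\[
\hat U(x)=\begin{cases}\gamma_ux+\bar\theta_u(a)/r,&x<a,\\ G(x),&a\le x\le b,\\ \gamma_dx+\bar\theta_d(b)/r,&x>b,\end{cases}
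\qquad
f(x)=\begin{cases}\theta_u(x)-\bar\theta_u(a),&x<a,\\ 0,&a\le x\le b,\\ \theta_d(x)-\bar\theta_d(b),&x>b.\end{cases}
\]
By \eqref{E:green} and the definition of the averages, $R_{r+\lambda}f=0$ on $[a,b]\cap\Rp$.

\begin{proposition}\label{P:iff}
Let Assumptions \ref{A:rate} and \ref{A:main} hold, and let $0\le a<b<\infty$. The $(a,b)$-policy is optimal for every initial state if and only if
\begin{enumerate}
\item[(C1)] either $a>0$ and \eqref{E:pair} holds, or $a=0$ and $P_d(b)=0$,
\item[(C2)] $\gamma_d\le G'\le\gamma_u$ on $(a,b)$,
\item[(C3)] $R_{r+\lambda}f\le0$ on $\Rp$.
\end{enumerate}
In this case $U=\hat U$ and
\begin{equation}\label{E:value}
V=\hat U+R_{r+\lambda}f.
\end{equation}
\end{proposition}

\begin{proof}
Under (C1), the function $\hat U$ is bounded near the origin, and it is $C^1$ by \eqref{E:cauchy}. Away from $a$ and $b$ it satisfies $(r-\A)\hat U=\pi-f$. Lemma \ref{L:dynkin} gives
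\begin{equation}\label{E:cand}
F:=R_{r+\lambda}(\pi+\lambda\hat U)=\hat U+R_{r+\lambda}f.
\end{equation}
Let $Y$ be the projection onto $[a,b]$.

Assume (C1)--(C3). Then $F\le\hat U$, with equality on $[a,b]\cap\Rp$, and $\M\hat U=\hat U$. Hence
\[
(\M F)(x)\le\hat U(x)=F(Y(x))-c(x,Y(x))\le(\M F)(x).
\]
So $F$ solves \eqref{E:bell}, and \eqref{E:sel} holds with $\varepsilon=0$. Since $\hat U$ is bounded from below, so is $F$. Lemma \ref{L:ver} gives $V=F=J(\cdot,\zeta^Y)$.

Conversely, assume that $V=J(\cdot,\zeta^Y)$. The function $\tilde U(x)=V(Y(x))-c(x,Y(x))$ is continuous, and $\tilde U\le U$. Conditioning at the first signal gives $V=R_{r+\lambda}(\pi+\lambda\tilde U)$. Comparing this with \eqref{E:bell} and using $\lambda>0$, we get $U=\tilde U$.

It follows that $U_d=V_d(b)$ on $[b,\infty)$. Thus $b$ maximizes $V_d$, and $V_d'(b)=0$. Apply the second identity of \eqref{E:wr} at $b$ to \eqref{E:shift} with $M=V_d(b)$. The result is $rV_d(b)=\bar\theta_d(b)$. If $a>0$, we obtain $V_u'(a)=0$ and $rV_u(a)=\bar\theta_u(a)$ in the same way from the first identity.

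On $(a,b)$ we have $U=V$, so $(r-\A)V=\pi$ there. Now \eqref{E:cauchy} shows that $V=G$ on $(a,b)$, and that \eqref{E:pair} holds if $a>0$. If $a=0$, then $P_d(b)=0$, because $V$, $R_r\pi$ and $\psi_r$ are bounded near the origin while $\varphi_r$ is not. This proves (C1) and $U=\hat U$. Condition (C2) holds because the difference quotients of $U$ lie in $[\gamma_d,\gamma_u]$. Finally, \eqref{E:cand} gives $R_{r+\lambda}f=V-U\le0$.
\end{proof}

\subsection{Uniqueness and existence}

We call $\theta_n$ \emph{strictly unimodal} if, for some $x_n^*\in[0,\infty)$, it is strictly increasing to the left of $x_n^*$ and strictly decreasing to the right. We shall see that \eqref{E:pair} then implies (C2) and (C3).

As is customary in singular control (cf.\ \cite{Alvarez2001}), we compare derivatives with $\psi_r'$. For $G=R_r\pi+c_1\varphi_r+c_2\psi_r$ put
\[
D_n=\frac{G_n'}{\psi_r'},\qquad
k_n(x)=B_r^{-1}\int_0^x\big(\theta_n(y)-\theta_n(x)\big)\psi_r(y)m'(y)\,dy.
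\]
The differential equations of $G_n$ and $\psi_r$, together with \eqref{E:wr} and \eqref{E:one}, give
\begin{equation}\label{E:D}
D_n'=\frac{2\big((rG_n-\theta_n)\psi_r'-r\psi_rG_n'\big)}{\sigma^2(\psi_r')^2}
=\frac{2rB_rS'}{\sigma^2(\psi_r')^2}\,(k_n+c_1).
\end{equation}
By definition, $k_n+P_n$ has the same sign as $\bar\theta_n-\theta_n$. Moreover, for $x<z$,
\[
B_r\big(k_n(z)-k_n(x)\big)=\big(\theta_n(x)-\theta_n(z)\big)\int_0^x\psi_rm'\,dy+\int_x^z\big(\theta_n-\theta_n(z)\big)\psi_rm'\,dy.
\]
So if $\theta_n$ is strictly unimodal, then $k_n$ is negative and strictly decreasing on $(0,x_n^*]$, and strictly increasing to the right of $x_n^*$. In particular, when $\theta_u$ is strictly unimodal, $k_u$ has a constant sign near the origin. By \eqref{E:D} the limit
\[
\ell=\lim_{x\to0}\frac{(R_r\pi)'(x)-\gamma_u}{\psi_r'(x)}
\]
then exists in $[-\infty,\infty]$.

\begin{lemma}\label{L:auto}
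Let $\theta_u$ and $\theta_d$ be strictly unimodal, and let $0\le a<b$ satisfy (C1). Then $R_{r+\lambda}f<0$ on $\Rp\setminus[a,b]$. If $a>0$, then (C2) holds. If $a=0$, then (C2) is equivalent to $\ell+Q_d(b)\le0$.
\end{lemma}

\begin{proof}
Condition (C2) states that $D_u\le0\le D_d$ on $(a,b)$. By \eqref{E:cauchy}, $D_u(b)<0=D_d(b)$.

Suppose first that $a>0$. Then $D_u(a)=0<D_d(a)$ and $c_1=P_u(a)=P_d(b)$. We claim that
\begin{equation}\label{E:signs}
\theta_u(a)>\bar\theta_u(a),\qquad\theta_d(b)>\bar\theta_d(b).
\end{equation}
If the first inequality fails, then $a>x_u^*$ and $k_u(a)+c_1\ge0$. Hence $k_u+c_1\ge0$ on $[a,b]$, and \eqref{E:D} contradicts $D_u(a)>D_u(b)$. If the second fails, then $b<x_d^*$ and $k_d(b)+c_1\ge0$. Hence $k_d+c_1\ge0$ on $[a,b]$, which contradicts $D_d(a)>D_d(b)$.

The set $\{k_n+c_1<0\}$ is an interval. By \eqref{E:signs}, it contains $a$ for $n=u$ and $b$ for $n=d$. On $[a,b]$ the function $D_u$ is therefore first decreasing and then non-decreasing, so its maximum is at an endpoint. Similarly, $D_d$ is first non-decreasing and then decreasing, so its minimum is at an endpoint. This proves (C2).

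Suppose next that $a=0$, so that $c_1=P_d(b)=0$. Then $\bar\theta_d(b)$ is a weighted average of $\theta_d$ over $(0,b)$ as well as over $(b,\infty)$. Strict unimodality gives the second inequality of \eqref{E:signs}. Hence $k_d(b)<0$, so $k_d<0$ on $(0,b]$ and $D_d\ge D_d(b)=0$ there. The function $k_u$ can change sign only from negative to positive, so
\[
\sup_{(0,b]}D_u=\max\{D_u(0+),D_u(b)\}.
\]
Since $D_u(0+)=\ell+Q_d(b)$ and $D_u(b)<0$, the stated equivalence follows.

In both cases $\theta_d(b)>\bar\theta_d(b)$, so $f$ changes sign exactly once on $(b,\infty)$, from positive to negative. As $\int_b^\infty\varphi_{r+\lambda}fm'\,dy=0$, we get $\int_x^\infty\varphi_{r+\lambda}fm'\,dy<0$ for $x>b$. By \eqref{E:wr}, the ratio $R_{r+\lambda}f/\varphi_{r+\lambda}$ is strictly decreasing on $[b,\infty)$, and it vanishes at $b$. If $a>0$, the first inequality of \eqref{E:signs} gives $\int_0^x\psi_{r+\lambda}fm'\,dy<0$ for $x<a$ in the same way. Then $R_{r+\lambda}f/\psi_{r+\lambda}$ is strictly increasing on $(0,a]$ and vanishes at $a$.
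\end{proof}

The second main result determines the thresholds.

\begin{theorem}\label{T:exist}
Let Assumptions \ref{A:rate} and \ref{A:main} hold, and let $\theta_u$ and $\theta_d$ be strictly unimodal.
\begin{enumerate}[(i)]
\item For $0<a<b$, we have $\CC=[a,b]$ if and only if $(a,b)$ solves \eqref{E:pair}.
\item For $b>0$, we have $\CC=[0,b]$ if and only if $P_d(b)=0$ and $\ell+Q_d(b)\le0$.
\item We have $\CC=\{0\}$ if and only if $\bar\theta_d\le\theta_d(0)$ on $\Rp$.
\end{enumerate}
In cases (i) and (ii) the corresponding threshold policy is optimal, and $V$ is given by \eqref{E:value}. The equations \eqref{E:pair} have at most one solution with $0<a<b$. They have one if and only if
\begin{equation}\label{E:crit}
\sup_{x>0}\bar\theta_d(x)>\theta_d(0)\quad\text{and}\quad \ell+Q_d(b)>0\ \text{ at every zero $b$ of $P_d$}.
\end{equation}
If $(R_r\pi)'(x)>\gamma_u$ for some $x>0$, then \eqref{E:crit} holds for every rate $\lambda$ satisfying Assumption \ref{A:rate}.
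\end{theorem}

\begin{proof}
By Theorem \ref{T:shape}, the set $\CC$ has one of the three listed forms. In the first two cases the threshold policy is optimal, so Proposition \ref{P:iff} and Lemma \ref{L:auto} show that the conditions in (i) and (ii) are necessary. Conversely, under either condition the same two results give $V-U=R_{r+\lambda}f$, which vanishes exactly on $[a,b]\cap\Rp$, with $a=0$ in (ii). As $\CC$ is a closed interval, $\CC=[a,b]$.

To prove (iii), suppose first that $b^*>0$, and put $M=V_d(b^*)=\max V_d$. Then $rM=\bar\theta_d(b^*)$ by Proposition \ref{P:iff}, and $\theta_d(b^*)\ge rM$ by Lemma \ref{L:extrema}. If also $\theta_d(0)\ge rM$, then $\theta_d>rM$ on $(0,b^*)$. By \eqref{E:hjb}, the non-positive function $Z=V_d-M$ then satisfies $(r-\A)Z>0$ on $(0,b^*)$. Lemma \ref{L:min}(i) forces $Z=0$ there, which is impossible. Hence $\bar\theta_d(b^*)>\theta_d(0)$.

Suppose next that $b^*=0$. Then $U_d\equiv V(0)$, and $\theta_d(0)\ge rV(0)$ by Lemma \ref{L:extrema}. Thus \eqref{E:shift} gives
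\[
R_{r+\lambda}(\theta_d-\theta_d(0))\le V_d-V(0)\le0.
\]
If $\bar\theta_d(x)>\theta_d(0)$ for some $x$, then $\theta_d$ exceeds $\theta_d(0)$ at a point beyond $x$. By unimodality, $\theta_d\ge\theta_d(0)$ on $(0,x)$. Then \eqref{E:green} makes the left-hand side positive at $x$, a contradiction. This proves (iii). Uniqueness and the criterion \eqref{E:crit} follow from (i)--(iii).

Finally, let $w=R_r\theta_u=R_r\pi-\gamma_u\,\mathrm{id}$, and assume that $w'(x)>0$. Since $R_r\pi\le h$, the function $w$ tends to $-\infty$. It therefore attains its maximum over $[x,\infty)$ at some $y>x$, where $w(y)>w(x)$ and $\theta_u(y)=(r-\A)w(y)\ge rw(y)$. Suppose that $a^*=0$. Doing nothing is admissible, so $V\ge R_r\pi$, and Lemma \ref{L:extrema} gives
\[
\theta_u(0)\ge rV_u(0)\ge rV_u(y)\ge rw(y).
\]
By unimodality, $\theta_u\ge rw(y)$ on $(0,y)$. Lemma \ref{L:min}(i) then yields $w(x)\ge w(y)$, a contradiction. Hence $a^*>0$, and we are in case (i).
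\end{proof}

\section{Note on asymptotics}

We now replace $\lambda$ by $\kappa\lambda$ and let $\kappa\to\infty$. Define $P_n^s$ and $Q_n^s$ like $P_n$ and $Q_n$, with $\theta_n(x)$ in place of $\bar\theta_n(x)$. The threshold equations of singular control are
\begin{equation}\label{E:sing}
P_u^s(a_s)=P_d^s(b_s),\qquad Q_u^s(a_s)=Q_d^s(b_s).
\end{equation}
In the setting of \cite{Matomaki2012}, the singular control value on $[a_s,b_s]$ is
\[
V^s=R_r\pi+P_d^s(b_s)\varphi_r+Q_d^s(b_s)\psi_r.
\]
We take this formula as the definition of $V^s$. For constant rates, convergence of the thresholds is considered in \cite[Section 5]{Saarinen}, without an error estimate. Expansions for particular models are found in \cite{Wang2001} and, for optimal stopping, in \cite{DupuisWang2002}.

\begin{proposition}\label{P:asym}
Let Assumptions \ref{A:rate} and \ref{A:main} hold, and let $\theta_u,\theta_d\in C^1(\Rp)$ be strictly unimodal. Suppose that \eqref{E:sing} has a solution $0<a_s<b_s$ with $\theta_u'(a_s)>0>\theta_d'(b_s)$. Then the optimal thresholds for the rate $\kappa\lambda$ satisfy
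\[
a^*=a_s+\frac{\sigma(a_s)}{\sqrt{2\kappa\lambda(a_s)}}+o(\kappa^{-1/2}),\qquad
b^*=b_s-\frac{\sigma(b_s)}{\sqrt{2\kappa\lambda(b_s)}}+o(\kappa^{-1/2}).
\]
Moreover, $\kappa(V-V^s)\to H$ locally uniformly on $(a_s,b_s)$. Here $H$ is the unique solution of
\[
(\A-r)H=0,\qquad H'(a_s)=\frac{\theta_u'(a_s)}{2\lambda(a_s)},\qquad H'(b_s)=\frac{\theta_d'(b_s)}{2\lambda(b_s)},
\]
and $H<0$ on $[a_s,b_s]$.
\end{proposition}

\begin{proof}
Put $\omega=\sqrt{2\lambda}/\sigma$. We first show that, locally uniformly on $\Rp$,
\begin{equation}\label{E:avg}
\sqrt\kappa\,(\bar\theta_u-\theta_u)\to-\theta_u'/\omega,\qquad
\sqrt\kappa\,(\bar\theta_d-\theta_d)\to\theta_d'/\omega.
\end{equation}
Let $x_\kappa\to x>0$. Write $\omega_0=\omega(x)$, $\psi=\psi_{r+\kappa\lambda}$ and $v_\kappa(t)=\psi(x_\kappa+t/\sqrt\kappa)/\psi(x_\kappa)$. The function $v_\kappa$ solves a linear equation whose coefficients converge locally uniformly to those of $v''=\omega_0^2v$. Hence, for fixed $t>0$,
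\[
v_\kappa(-t)=\cosh(\omega_0t)+o(1)-v_\kappa'(0)\big(\omega_0^{-1}\sinh(\omega_0t)+o(1)\big).
\]
The left-hand side lies in $(0,1]$. Letting $\kappa\to\infty$ and then $t\to\infty$, we find that $v_\kappa'(0)\to\omega_0$. Thus $\psi'/(\sqrt\kappa\,\psi)\to\omega$ locally uniformly.

It follows that $v_\kappa(-t)\to e^{-\omega_0t}$. Also, for some $\delta>0$ and all large $\kappa$, we have $v_\kappa(-t)\le e^{-\delta t}$ as long as $x_\kappa-t/\sqrt\kappa\ge x/2$. For $y\le x/2$, formula \eqref{E:hit} gives $\psi(y)/\psi(x/2)\le\psi_r(y)/\psi_r(x/2)$. After division by $\psi(x_\kappa)$, the interval $(0,x/2)$ therefore contributes only $O(e^{-\delta x\sqrt\kappa/4})$ to the integrals defining $\bar\theta_u(x_\kappa)$. By dominated convergence,
\[
\sqrt\kappa\,\big(\bar\theta_u(x_\kappa)-\theta_u(x_\kappa)\big)\to
-\theta_u'(x)\frac{\int_0^\infty te^{-\omega_0t}dt}{\int_0^\infty e^{-\omega_0t}dt}=-\frac{\theta_u'(x)}{\omega_0}.
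\]
The second limit in \eqref{E:avg} follows in the same way, using $\varphi_{r+\kappa\lambda}$ and splitting the integrals at $2x$.

Let $\Phi_\kappa(a,b)=(P_u(a)-P_d(b),Q_u(a)-Q_d(b))$, and define $\Phi^s$ correspondingly. By \eqref{E:avg}, $\Phi_\kappa\to\Phi^s$ locally uniformly. By \eqref{E:one},
\begin{equation}\label{E:der}
(P_n^s,Q_n^s)'=\frac{\theta_n'}{rB_rS'}\,(\psi_r',-\varphi_r').
\end{equation}
Since $\varphi_r'/\psi_r'$ is strictly monotone, the Jacobian of $\Phi^s$ at $(a_s,b_s)$ is invertible. On each small disc around this point, $\Phi_\kappa$ therefore has degree $\pm1$, and hence a zero, once $\kappa$ is large. By Theorem \ref{T:exist} this zero is $(a^*,b^*)$. So $(a^*,b^*)\to(a_s,b_s)$.

Define $\bar a$ near $a_s$ and $\bar b$ near $b_s$ by $\theta_u(\bar a)=\bar\theta_u(a^*)$ and $\theta_d(\bar b)=\bar\theta_d(b^*)$. Then \eqref{E:avg} gives
\begin{equation}\label{E:bar}
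\sqrt\kappa\,(a^*-\bar a)\to1/\omega(a_s),\qquad\sqrt\kappa\,(\bar b-b^*)\to1/\omega(b_s).
\end{equation}
Consequently,
\begin{equation}\label{E:corr}
\begin{aligned}
(P_u,Q_u)(a^*)-(P_u^s,Q_u^s)(\bar a)
&=B_r^{-1}\int_{\bar a}^{a^*}\big(\theta_u-\theta_u(\bar a)\big)(-\psi_r,\varphi_r)\,m'\,dy\\
&=\Big[\frac{\theta_u'}{2\kappa\lambda B_rS'}\,(-\psi_r,\varphi_r)\Big](a_s)+o(\kappa^{-1}).
\end{aligned}
\end{equation}
The same formula holds with $d,b^*,\bar b,b_s$ in place of $u,a^*,\bar a,a_s$. Hence $\Phi^s(\bar a,\bar b)=O(\kappa^{-1})$, and so $(\bar a,\bar b)=(a_s,b_s)+O(\kappa^{-1})$. Together with \eqref{E:bar}, this proves the expansions of the thresholds.

On $[a^*,b^*]$ the difference $V-V^s$ coincides with a function $\Delta=d_1\varphi_r+d_2\psi_r$. By \eqref{E:der} and \eqref{E:corr},
\[
(d_1,d_2)=\Big[\frac{\theta_u'}{B_rS'}\Big(\frac{\bar a-a_s}{r}(\psi_r',-\varphi_r')+\frac{1}{2\kappa\lambda}(-\psi_r,\varphi_r)\Big)\Big](a_s)+o(\kappa^{-1}).
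\]
Taking the inner product with $(\varphi_r',\psi_r')(a_s)$, we obtain $\kappa\Delta'(a_s)\to\theta_u'(a_s)/(2\lambda(a_s))$. The same argument applies at $b_s$. These two derivatives determine $(d_1,d_2)$ through a fixed invertible linear map. Thus $H$ is unique and $\kappa\Delta\to H$.

Since $H'(a_s)>0>H'(b_s)$, the maximum of $H$ over $[a_s,b_s]$ is attained in the interior. At that point $H'=0$ and $rH=\A H\le0$. Equality would force $H\equiv0$, so $H<0$.
\end{proof}

\section{Illustration: geometric Brownian motion}

In this section $\A=\frac12\sigma^2x^2\frac{d^2}{dx^2}+\mu x\frac{d}{dx}$ with constants $\sigma>0$ and $\mu<r$. For a constant $\lambda\ge0$, let $\alpha_\lambda<0$ and $\beta_\lambda>1$ be the roots of $\frac12\sigma^2z(z-1)+\mu z=r+\lambda$. Then $\psi_{r+\lambda}=x^{\beta_\lambda}$ and $\varphi_{r+\lambda}=x^{\alpha_\lambda}$. In particular, Assumption \ref{A:main}(iv) holds.

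\subsection{The ordering condition is not necessary}

Let $\pi(x)=x^\delta$ with $0<\delta<1$, as in \cite[Section 6]{Saarinen}. Assumption \ref{A:main} holds, and the yields $\theta_n=x^\delta-\gamma_n(r-\mu)x$ are strictly unimodal. Since $R_r\pi$ is a positive multiple of $x^\delta$, we have $(R_r\pi)'(0+)=\infty$. By Theorem \ref{T:exist}, the equations \eqref{E:pair} have a unique solution with $0<a<b$, and it gives an optimal policy. This holds for all $0<\gamma_d<\gamma_u$ and all rates satisfying Assumption \ref{A:rate}.

For constant $\lambda$, the averages of $y^p$ with the weights used in $\bar\theta_u(x)$ and $\bar\theta_d(x)$ are $x^p\alpha_\lambda/(\alpha_\lambda-p)$ and $x^p\beta_\lambda/(\beta_\lambda-p)$, for $p\in\{\delta,1\}$. By Remark \ref{R:source},
\[
\tilde x^{1-\delta}=\frac{\delta(1-\alpha_\lambda)}{\gamma_u(r-\mu)(\delta-\alpha_\lambda)},\qquad
\hat x^{1-\delta}=\frac{\delta(\beta_\lambda-1)}{\gamma_d(r-\mu)(\beta_\lambda-\delta)}.
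\]
Thus $\tilde x<\hat x$ is equivalent to
\[
\frac{\gamma_u}{\gamma_d}>\frac{(1-\alpha_\lambda)(\beta_\lambda-\delta)}{(\delta-\alpha_\lambda)(\beta_\lambda-1)}.
\]
The right-hand side always exceeds one. For $\mu=0.05$, $\sigma=0.8$, $r=0.15$, $\lambda=2$ and $\delta=0.3$ it is approximately $1.72$. With these parameters the ordering condition requires a spread of more than $70\%$, whereas Theorem \ref{T:exist} covers every positive spread.

\subsection{The ordering condition is not sufficient}

Let $\mu=0$, $\sigma=r=1$, $\lambda=2$, $\gamma_d=1$ and $\gamma_u=2$. Then $\psi_r=x^2$, $\varphi_r=x^{-1}$ and $\beta_\lambda=3$. For small $\varepsilon>0$ put $\pi=\pi_0+\varepsilon g$, where
\[
\pi_0(x)=\begin{cases}1+2x,&x\le1,\\3+2\log x,&x>1,\end{cases}
\qquad g(x)=-\int_{x\wedge1}^1y^2(1-y)\,dy.
\]
All of \cite[Assumption 2]{Saarinen} holds, with $x_u^*=1$ and $x_d^*=2$. For $x\ge1$ we have $\bar\theta_d(x)-\theta_d(x)=\frac23-\frac x2$, so $\hat x=\frac43$. Next, $\bar\theta_u(1)<\theta_u(1)$. The inequality $\bar\theta_u(\frac43)>\theta_u(\frac43)$ holds for $\varepsilon=0$, and hence for small $\varepsilon$. Thus $1<\tilde x<\hat x$.

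Let $x_0$ be the zero of $\theta_d$, which does not depend on $\varepsilon$. We have $P_d(\hat x)>0$, because $\theta_d$ increases on $(0,\hat x)$. We have $P_d(x_0)<0$, because $\bar\theta_d(x_0)<0<\theta_d$ on $(0,x_0)$. Hence $P_d$ has a zero $b<x_0$. For the corresponding function $G$,
\[
D_u=\frac{(R_r\pi_0)'-2}{\psi_r'}+\varepsilon\frac{(R_rg)'}{\psi_r'}+Q_d(b).
\]
The first term is non-decreasing by \eqref{E:D}, since $\pi_0-2x$ is non-increasing. The ratio $(R_rg)'/\psi_r'$ is bounded, since $R_rg$ is a linear combination of $1,x^2,x^3,x^4$ on $(0,1]$ and a multiple of $x^{-1}$ on $[1,\infty)$. Therefore, for a constant $C$ independent of $\varepsilon$,
\[
\ell+Q_d(b)=D_u(0+)\le D_u(b)+C\varepsilon=-\frac1{2b}+C\varepsilon\le-\frac1{2x_0}+C\varepsilon.
\]
For small $\varepsilon$ this is negative. By Theorem \ref{T:exist}, $\CC=[0,b]$, so it is optimal never to buy, and \eqref{E:pair} has no solution with two positive, ordered thresholds. The existence statement of \cite[Proposition 2]{Saarinen} thus needs a further condition at the origin, and \eqref{E:crit} is the exact requirement.

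\subsection{The bound on the number of components is sharp}

Fix integers $\nu_u,\nu_d\ge0$ and put $N=\nu_u+\nu_d$. Let $\mu=0$, let $\lambda>0$ be constant, and let $\pi=rp$. Here $p$ is continuous and piecewise linear, with $p(0)=0$ and slope
\begin{itemize}
\item $2\gamma_u$ on $[i,i+\varepsilon]$ for $1\le i\le\nu_u$,
\item $0$ on $[i,i+\varepsilon]$ for $\nu_u<i\le N$, and on $[N+1,\infty)$,
\item $(\gamma_u+\gamma_d)/2$ elsewhere.
\end{itemize}
Then $\theta_n=r(p-\gamma_nx)$ has exactly $\nu_n$ valleys. Assumption \ref{A:main} holds with some $x_0\ge N+1$ that does not depend on $\sigma$. We show that $\CC$ has $N+1$ components when $\sigma$ is small.

Put $y_i=i+\frac12$ for $0\le i\le N$ and $z_i=i+\frac\varepsilon2$ for $1\le i\le N$. Fix $\varepsilon\in(0,\frac14)$ so small that every chord of $p$ from $y_i$ to the right has slope below $\gamma_u$, and every chord from $y_i$ to the left has slope above $\gamma_d$. Then $y_i$ is the unique maximizer of $p-c(y_i,\cdot)$ on $[0,\infty)$. On the other hand, $p(z_i)<(\M p)(z_i)$.

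Let $V^0=(rp+\lambda\M p)/(r+\lambda)$. Since $p\le V^0\le\M p$, we have $\M V^0=\M p$ and $V^0(z_i)<(\M V^0)(z_i)$. As $y_i$ also maximizes $\M p-c(y_i,\cdot)$, it is the unique maximizer of $V^0-c(y_i,\cdot)$.

The suprema defining $\M V$ and $\M V^0$ may both be restricted to $(0,x_0]$. Hence $|\M V-\M V^0|\le\|V-V^0\|$, where the norm is the supremum over $(0,x_0]$. By \eqref{E:bell},
\[
V-V^0=\lambda R_{r+\lambda}(\M V-\M V^0)+(r+\lambda)R_{r+\lambda}V^0-V^0,
\]
and therefore
\[
\|V-V^0\|\le\frac{r+\lambda}{r}\,\big\|(r+\lambda)R_{r+\lambda}V^0-V^0\big\|.
\]
The right-hand side tends to zero as $\sigma\to0$. Indeed, $V^0$ is Lipschitz, and $\sup_{x\le x_0}\E_x|X_t-x|$ is at most $2x_0$ and tends to zero for each $t$.

Thus $z_1,\dots,z_N\notin\CC$ for small $\sigma$. The targets of $y_i$ belong to $\CC\subset[0,x_0]$ and converge to $y_i$. Since $y_0<z_1<y_1<\dots<z_N<y_N$, the set $\CC$ has at least $1+\nu_u+\nu_d$ components. The bound of Theorem \ref{T:shape} is therefore attained for every pair $(\nu_u,\nu_d)$.

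\end{document}
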